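# Finite Termination of the Broyden Method for Normal Maps with Polyhedral Sets Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-Newton method of Han and Sun for the equation $F(\Pi_C(x))+x-\Pi_C(x)=0$, with the Broyden update, unit steps, and exact arithmetic. We construct a fixed rational polyhedral cone $C\subset\Re^{18}$ such that, when $F$ is the identity, no algorithm can decide from rational initial data whether the method terminates. On the runs that do terminate, the number of iterations has no computable bound. These statements hold in every neighborhood of the solution and of the exact Jacobian, for every choice of generalized Jacobians, and also for the Josephy quasi-Newton method. Without constraints, by contrast, the Broyden method solves a nonsingular linear system in at most $2n$ steps. The proof simulates a two-counter machine on open sets of initial data. As a consequence, for a lexicographic choice of generalized Jacobians, the probability of termination from a uniformly random start near the solution is not a computable number.

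**Key Words.** Normal maps, Broyden update, finite termination, counter machines, undecidability.

## 1. Introduction

Let $C\subseteq\Re^n$ be a polyhedral set with Euclidean projector $\Pi_C$, and let $F:\Re^n\to\Re^n$ be continuously differentiable. The variational inequality defined by $F$ and $C$ is equivalent to the normal map equation

$$H(x):=F(\Pi_C(x))+x-\Pi_C(x)=0. \tag{1}$$

Han and Sun (Ref. 1) gave a Newton method and a quasi-Newton method for (1), each with one linear system per iteration. Under a nonsingularity condition at a solution $x^*$, and with $F'$ locally Lipschitz, both converge locally and Q-superlinearly. Neither strict complementarity nor linear independence of the active constraints is required. If $F$ is affine, their Newton method reaches $x^*$ in one step from any nearby point (Ref. 1, Corollary 3.1).

It is natural to ask for a quasi-Newton counterpart of this corollary. For $C=\Re^n$, the method is that of Broyden (Ref. 2). Gay (Ref. 3) proved that it solves a nonsingular linear system in at most $2n$ steps, provided that its matrices remain nonsingular. Mannel (Ref. 4) refined the associated multistep quadratic rate for systems that are partly linear. Gay's theorem carries over to nondegenerate solutions of (1); see Remark 2.1. Since $\Pi_C$ has finitely many affine pieces, one might expect in general a larger bound depending on $C$, or at least a criterion for termination.

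Much of the later work concerns convergence and its rate. The quasi-Newton method of Josephy (Ref. 5), whose update Han and Sun use, has been extended to wider classes of generalized equations (Refs. 6 and 7). Explicit superlinear rates are known for smooth equations (Ref. 8). On the negative side, Liu, Li, and Wen (Ref. 9) showed that the BFGS method with exact line searches can have Q-order one. These results do not settle the termination question for (1).

In this paper, we show that there is neither a computable bound nor a decidable criterion. The example has the following features:

(i) the problem is fixed: $n=18$, $F(z)=z$, and $C$ is one rational polyhedral cone, so that the hypotheses of Ref. 1 hold at $x^*=0$;

(ii) only the initial point and matrix vary, and they may be confined to any neighborhood of $x^*$ and $F'(0)$;

(iii) the conclusion holds for every choice of generalized Jacobians, and also for the Josephy method;

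(iv) each input of a counter machine is represented by an open set of initial data;

(v) the simulation persists for nonlinear $F$ with $F(0)=0$, $F'(0)$ near the identity, and a Lipschitz bound on $F'$.

Undecidability is known for other dynamical systems. Blondel et al. (Ref. 10) proved it for stability and mortality of piecewise affine maps, and we borrow from that literature the representation of a counter by the exponent of a small number. Andrade, Frongillo, and Piliouras (Ref. 11) proved that replicator dynamics is Turing complete. We know of no earlier result of this kind for a quasi-Newton method. The particular difficulty is that the counters are stored in the error of the approximate Jacobian. The Broyden update erases this error in each direction that the iteration uses.

Section 2 describes the methods and the machines. The cone is constructed in Section 3, and the simulation theorem is proved in Section 4. Section 5 draws the consequences for computability.

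## 2. Basic Preliminaries

We use the Euclidean vector norm and the spectral matrix norm. Let $C=\{z\mid Az\le a\}$, and let $I(x)$ be the set of constraints active at $\Pi_C(x)$. Consider the sets $K\subseteq I(x)$ such that the rows of $A_K$ are linearly independent and $x-\Pi_C(x)$ is a nonnegative combination of them. As in Ref. 1, $\mathscr P(x)$ denotes the set of orthogonal projectors onto the null spaces of these matrices $A_K$.

Given $x^0$ and $D_0$, write $z^k=\Pi_C(x^k)$. The *Han–Sun method* chooses $P_k\in\mathscr P(x^k)$ and solves

$$(D_kP_k+I-P_k)(x^{k+1}-x^k)+H(x^k)=0. \tag{2}$$

The *Josephy method*, written in the variable $x$, solves

$$F(z^k)+D_k(\Pi_C(x^{k+1})-z^k)+x^{k+1}-\Pi_C(x^{k+1})=0. \tag{3}$$

Either method *terminates* when it reaches a zero of $H$, and the sequence is then regarded as constant. Otherwise, it sets

$$D_{k+1}=D_k+\frac{(y^k-D_k\delta^k)(\delta^k)^T}{\|\delta^k\|^2},\qquad \delta^k=z^{k+1}-z^k,\quad y^k=F(z^{k+1})-F(z^k). \tag{4}$$

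**Remark 2.1.** Suppose that $F$ is affine, $\mathscr P(x^*)=\{P\}$, and $F'P+I-P$ is nonsingular. The second condition holds under linear independence and strict complementarity. Then, for $(x^0,D_0)$ near $(x^*,F')$, the Han–Sun method terminates within $2n+1$ iterations.

Indeed, by Lemma 2.1 and the proof of Theorem 4.1 of Ref. 1, the matrices in (2) are nonsingular, $P_k=P$, and $z^k-z^*=P(x^k-x^*)$, where $z^*=\Pi_C(x^*)$. Write $P=ZZ^T$ with $Z^TZ=I$. By (2) and (4), the vectors $Z^T(z^k-z^*)$ and the nonsingular matrices $Z^TD_kZ$ form an ordinary Broyden iteration for the linear system $Z^TF(z^*+Zv)=0$. Gay's theorem gives $z^k=z^*$ for some $k\le 2n$, and then (2) gives $x^{k+1}=x^*$.

From now on, $C=\{z\mid Az\le0\}$ is a cone. Any finite description of this form may be used. The first lemma allows us to treat both methods and all choices of $P_k$ together.

**Lemma 2.1.** Suppose that $\|D_k-I\|\le1/2$, and put $b^k=D_kz^k-F(z^k)$. Then, each of (2) and (3) has a unique solution, and

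$$\|x^{k+1}\|\le2\|b^k\|,\qquad \|x^{k+1}-b^k\|\le2\|D_k-I\|\,\|b^k\|. \tag{5}$$

**Proof.** If $K$ defines $P_k$, then $A_Kz^k=0$ and $x^k-z^k$ lies in the range of $A_K^T$. Hence, $P_kx^k=z^k$. Both equations therefore take the form

$$x^{k+1}=b^k-(D_k-I)\pi(x^{k+1}),$$

with $\pi=P_k$ in (2) and $\pi=\Pi_C$ in (3). In either case, $\pi$ is nonexpansive and $\pi(0)=0$. The contraction principle gives a unique solution, and $\|x^{k+1}-b^k\|\le\|D_k-I\|\,\|x^{k+1}\|$ gives (5). □

Suppose that $C$ is generated by finitely many unit vectors $g_\nu$, $\nu\in\mathscr N$. Define the open cones

$$\begin{aligned}
\Omega_\nu&=\{x\mid g_\nu^Tx>0,\ (g_\nu+g_{\nu'})^Tx<0\ \text{ for all }\nu'\ne\nu\},\\
\Omega_*&=\{x\mid g_{\nu'}^Tx<0\ \text{ for all }\nu'\}.
\end{aligned} \tag{6}$$

**Lemma 2.2.** If $x\in\Omega_\nu$, then $\Pi_C(x)=(g_\nu^Tx)g_\nu$, and the ray through $g_\nu$ is a face of $C$ containing no other generator. If $x\in\Omega_*$, then $\Pi_C(x)=0$.

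**Proof.** Let $x\in\Omega_\nu$, $\tau=g_\nu^Tx$, and $v=x-\tau g_\nu$. Then, $g_\nu^Tv=0$, while $g_{\nu'}^Tv\le g_{\nu'}^Tx+\tau<0$ for $\nu'\neq\nu$. Thus, $v$ is normal to $C$ at $\tau g_\nu$ and exposes the ray. The set $\Omega_*$ lies in the polar cone of $C$. □

A *counter machine* has instructions $q=1,\dots,m$, a halting label $0$, and two counters $c=(c_1,c_2)$. Instruction $q$ consists of:

- an index $h(q)\in\{1,2\}$;
- a vector $d(q)\in\{-1,0,1\}^2$ with $d_{h(q)}(q)=0$;
- two labels $\sigma(q,1),\sigma(q,-1)\in\{0,\dots,m\}$.

It adds $d(q)$ to $c$, and then passes to $\sigma(q,1)$ if $c_{h(q)}=0$ and to $\sigma(q,-1)$ otherwise. On input $N\in\{0,1,\dots\}$, the machine starts at instruction 1 with $c=(N,0)$. We require that the counters remain nonnegative on every input. By adding an unreachable instruction, we may assume that $1$ occurs among the labels $\sigma(q,\pm1)$. We also put $\sigma(q,0)=q$.

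The usual instructions, "increment and jump" and "jump if zero, otherwise decrement and jump," are expressed by one or two instructions of this form. We can therefore use the following theorem of Minsky (Ref. 12, Chapter 14).

**Lemma 2.3.** There is a counter machine for which the set of inputs $N$ on which it halts is undecidable.

## 3. Construction of the Cone

We first explain the idea. Let $F$ be the identity, and let $E_k=D_k-I$ be small. Then, $x^{k+1}$ is close to $E_kz^k$. If $z^k$ lies on the ray through a generator $g$, then $E_{k+1}$ is close to $E_k(I-gg^T)$. We arrange that $E_kg$ lies in one of the cones (6), so that $z^{k+1}$ lies *exactly* on a prescribed ray. One instruction is carried out by two groups of nine orthonormal generators. The effect of a group on $E_k$ depends only on its span, so the choice of basis within the span is free to record the label of the instruction.

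Fix a counter machine, and put

$$\rho=(25/39)^2<1/2,\qquad \mathscr R=([0,1/2]\cup\{1\})^2.$$

For $r\in\mathscr R$, let $\Delta(r)=\operatorname{diag}(1,r_1,r_2,1,\dots,1)\in\Re^{9\times9}$. The counters will be represented by $r=(\rho^{c_1},\rho^{c_2})$. For each instruction, define

$$\Gamma_q=\tfrac35\operatorname{diag}\big(1,\rho^{d_1(q)/2},\rho^{d_2(q)/2},1,\dots,1\big),\qquad \Sigma_q=(I-\Gamma_q^2)^{1/2}. \tag{7}$$

These $9\times9$ matrices are rational, since their pairs of diagonal entries are among

$$(5/13,\,12/13),\qquad(3/5,\,4/5),\qquad(117/125,\,44/125).$$

Such rational points of the circle, with abscissas in geometric progression, are known; see Ref. 13.

Let $\mathscr N$ be the set of triples $\nu=(q,s,j)$ with $1\le q\le m$, $s\in\{0,1,-1\}$, and $1\le j\le9$. For every $(q,s)$, we shall choose an orthonormal basis $u(q,s,1),\dots,u(q,s,9)$ of $\Re^9$. The cone $C\subset\Re^{18}$ is generated by the unit vectors

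$$g_\nu=\begin{bmatrix}\Sigma_qu(\nu)\\ \Gamma_qu(\nu)\end{bmatrix}\quad\text{if }s=0,\qquad g_\nu=\begin{bmatrix}0\\-u(\nu)\end{bmatrix}\quad\text{if }s\ne0. \tag{8}$$

For $r\in\mathscr R$, the successor of $\nu=(q,s,j)$ is

$$\nu^+(r)=\begin{cases}
(q,s,j+1),& j\le8,\\
(q,1,1),& j=9,\ s=0,\ r_{h(q)}=1,\\
(q,-1,1),& j=9,\ s=0,\ r_{h(q)}\le1/2,\\
(\sigma(q,s),0,1),& j=9,\ s\ne0,\ \sigma(q,s)\ne0,\\
*,& j=9,\ s\ne0,\ \sigma(q,s)=0.
\end{cases}$$

Given $X\in\Re^{18\times9}$, denote

$$w(\nu,r)=\begin{cases}X\Delta(r)\Sigma_qu(\nu),&s=0,\\ X\Delta(r)\Sigma_q\Gamma_qu(\nu),&s\ne0.\end{cases} \tag{9}$$

**Proposition 3.1.** There are rational orthonormal bases $u(q,s,\cdot)$ and a rational matrix $X$ such that

$$w(\nu,r)\in\Omega_{\nu^+(r)},\qquad\forall\nu\in\mathscr N,\ \forall r\in\mathscr R. \tag{10}$$

**Proof.** The set $\mathscr R$ is compact, and $\nu^+(r)$ is constant on each of its components. Hence, (10) is preserved by small changes of $X$ and of the bases. Rational orthogonal matrices are dense in the orthogonal group: write an orthogonal matrix as a product of reflections, and approximate their normals by rational vectors. It is therefore enough to find real data satisfying (10).

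*Step 1. The bases.* For $u_0\in\Re$ and $u_1,\dots,u_4\in\mathbb C$, write

$$[u_0,u_1,\dots,u_4]=\tfrac13\big(u_0,\sqrt2\operatorname{Re}u_1,\sqrt2\operatorname{Im}u_1,\dots,\sqrt2\operatorname{Re}u_4,\sqrt2\operatorname{Im}u_4\big)^T.$$

Let $\mathrm i=\sqrt{-1}$ and $\zeta=e^{2\pi\mathrm i/9}$. For a parameter $\theta$, put

$$u(q,s,j)=\big[\,1,\ \ \mathrm i^{h(q)-1}\zeta^{j},\ \ e^{\mathrm i\theta\sigma(q,s)}\zeta^{2j},\ \ \mathrm i^{s}\zeta^{3j},\ \ e^{\mathrm i\theta q}\zeta^{4j}\,\big]. \tag{11}$$

For fixed $(q,s)$, these vectors are orthonormal, because

$$u(q,s,j)^Tu(q,s,j')=\tfrac19\sum_{l=-4}^4\zeta^{l(j-j')}.$$

Let $S$ be the orthogonal matrix that multiplies $u_l$ by $\zeta^l$ for $l=0,\dots,4$. Then, $Su(q,s,j)=u(q,s,j+1)$. In this proof, the last index is read modulo 9.

*Step 2. The matrix $X$.* For $u=[u_0,\dots,u_4]$ and $v=[v_0,\dots,v_4]$, define the real bilinear forms

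$$f_0=u_0v_0,\quad f_1=\operatorname{Re}(u_4v_4),\quad f_2=\operatorname{Re}(u_3\bar v_3),\quad f_3=\operatorname{Re}\big(u_3(\bar v_2+\bar v_4)\big),$$

$$p_0=f_0-\operatorname{Re}(u_2\bar v_2),\qquad p_1=f_0-\operatorname{Re}(u_4\bar v_4),$$

$$\chi=\big(\operatorname{Re}u_1+\operatorname{Im}u_1-\tfrac34u_0\big)\operatorname{Im}v_3-\tfrac18f_0.$$

Note that $f_1$ contains no conjugate. For a parameter $\Lambda>0$, define $L,R\in\Re^{9\times9}$ by

$$(Sv)^TLu=-9f_0+10f_1+18f_2-10f_3-\Lambda p_0, \tag{12a}$$

$$(Sv)^TRu=-10f_0-10f_1+18f_2+10f_3+\chi/100-\Lambda p_1, \tag{12b}$$

and put

$$X=\begin{bmatrix}(5L+3R)/4\\-R\end{bmatrix}.$$

No form involves $v_1$, so rows 2 and 3 of $L$ and $R$ vanish. On the other rows, each $\Sigma_{q'}$ acts as $4/5$ and each $\Gamma_{q'}$ acts as $3/5$. Let $\nu'=(q',s',j'+1)$ and $v=u(q',s',j')$. Then, (8) gives, for every $u\in\Re^9$,

$$g_{\nu'}^TXu=\begin{cases}(Sv)^TLu,&s'=0,\\(Sv)^TRu,&s'\ne0.\end{cases} \tag{13}$$

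Fix $\nu=(q,s,j)$ and $r\in\mathscr R$. By (7) and (9), $w(\nu,r)$ is a positive multiple of $X\tilde u$. Here, $\tilde u$ is obtained from $u(\nu)$ by multiplying $\operatorname{Re}u_1$ and $\operatorname{Im}u_1$ by factors in $[0,15/13]$. If $s=0$, the factor belonging to counter $h(q)$ is exactly $r_{h(q)}$, because $d_{h(q)}(q)=0$. Among the forms, only $\chi$ is affected by these factors, and

$$|\chi(\tilde u,v)|\le(15/13)\sqrt2+7/8<3. \tag{14}$$

Call $g_{\nu'}^TX\tilde u$ the *score* of $\nu'$. We must show that the score of $\nu^+(r)$ is positive and that its sum with any other score is negative. If $\nu^+(r)=*$, we must show that all scores are negative.

*Step 3. The candidates.* Call $\nu'=(q',s',j'+1)$ a *candidate* if $j'=j$ and

$$\text{either }\ s'=0,\ q'=\sigma(q,s),\qquad\text{or }\ s'\ne0,\ q'=q.$$

The successor $\nu^+(r)$ is a candidate unless it is $*$. For a candidate, the term containing $\Lambda$ in its score vanishes for every $\theta$.

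First take $\theta=0$, and put $\gamma=\cos(2\pi j/9)$. For a candidate, (11) gives

$$f_0=1,\qquad f_1=\gamma,\qquad f_2=\operatorname{Re}\mathrm i^{s-s'},\qquad f_3=2\gamma\operatorname{Re}\mathrm i^s.$$

Apart from the term $\chi/100$, the scores of the candidates are as follows.

| $s$ | $s'$ | Score |
|---|---|---|
| $0$ | $0$ | $9-10\gamma$ |
| $0$ | $\pm1$ | $10\gamma-10$ |
| $\pm1$ | $0$ | $10\gamma-9$ |
| $\pm1$ | $s$ | $8-10\gamma$ |
| $\pm1$ | $-s$ | $-28-10\gamma$ |

The third row is absent if $\sigma(q,s)=0$. We have $-0.94<\gamma<0.77$ for $j\le8$, and $\gamma=1$ for $j=9$. There are four cases.

(a) Let $j\le8$ and $s=0$. The successor has the value $9-10\gamma>1.3$. Its sum with either other value is $-1$.

(b) Let $j\le8$ and $s\ne0$. The successor has the value $8-10\gamma>0.3$. Its sums with the other values are $-1$ and $-20-20\gamma<-1$.

(c) Let $j=9$ and $s\ne0$. If $\sigma(q,s)\ne0$, the successor has the value $1$, and the other values are $-2$ and $-38$. If $\sigma(q,s)=0$, only the two negative values occur.

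By (14), the term $\chi/100$ changes each value by less than $0.03$. So, the required inequalities between candidates hold in these three cases.

(d) Let $j=9$ and $s=0$. The candidate with $s'=0$ has the score $-1$. The candidates $(q,s',1)$ with $s'=\pm1$ have the exact scores

$$\big[s'(r_{h(q)}-3/4)-1/8\big]/100.$$

The score of the successor lies in $[1/800,5/800]$, and these two scores have the sum $-1/400$. The required inequalities hold again.

By continuity and compactness, all these strict inequalities remain true for some $\theta$ with $0<m\theta<2\pi/9$. Fix such a $\theta$. It does not depend on $\Lambda$.

*Step 4. The other indices.* In the score of $\nu'$, the coefficient of $-\Lambda$ is

$$p_0=1-\cos\big(4\pi(j-j')/9+\theta(\sigma(q,s)-q')\big)\qquad\text{if }s'=0,$$

$$p_1=1-\cos\big(8\pi(j-j')/9+\theta(q-q')\big)\qquad\text{if }s'\ne0.$$

Since 2 and 4 are prime to 9, and $0<m\theta<2\pi/9$, this coefficient is positive unless $\nu'$ is a candidate. As $\Lambda\to\infty$, the scores of all noncandidates tend to $-\infty$, uniformly in $r$, while those of the candidates do not change. Thus, (10) holds for large $\Lambda$. □

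Fix data as in Proposition 3.1. The cone $C$ has rational generators, and hence it has a rational description $Az\le0$. The set $\Omega_{(1,0,1)}$ is nonempty by (10), since $(1,0,1)$ occurs as a successor.

Put $B=\|X\|+2$. By compactness, there is $\eta\in(0,1/4]$ such that, for all $\nu\in\mathscr N$ and $r\in\mathscr R$,

$$\|x-w(\nu,r)\|\le5B\eta\quad\Longrightarrow\quad x\in\Omega_{\nu^+(r)}. \tag{15}$$

## 4. Simulation by the Quasi-Newton Methods

Fix an input $N$. Let $(q_t,c^t)$ be the configuration of the machine after $t$ instructions, and let $T\le\infty$ be its halting time. Put $r^t=(\rho^{c_1^t},\rho^{c_2^t})\in\mathscr R$ and $t(k)=\lfloor k/18\rfloor$.

For $t<T$, let $s_t=1$ if the counter tested by $q_t$ is zero, and let $s_t=-1$ otherwise. Define $\nu_{18t},\dots,\nu_{18t+17}$ to be

$$(q_t,0,1),\dots,(q_t,0,9),\ (q_t,s_t,1),\dots,(q_t,s_t,9).$$

If $T<\infty$, put $\nu_{18T}=*$. Then, $\nu_{k+1}=\nu_k^+(r^{t(k)})$ for all $k<18T$.

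Write $g_k=g_{\nu_k}$ and $Q_k=I-g_kg_k^T$. For $\lambda>0$, define the reference matrices

$$G_0=\lambda\,[X\Delta(r^0),\,0]\in\Re^{18\times18},\qquad G_{k+1}=G_kQ_k, \tag{16}$$

and the scales

$$\lambda_t=\lambda(9/25)^t,\qquad \mu_t=\lambda\rho^N(25/169)^t.$$

Part (i) of the next lemma shows that $G_k$ carries the counters. Part (ii) bounds the later effect of an error made at iteration $l$.

**Lemma 4.1.** Let $0\le k\le18T$ and $t=t(k)$.

(i) We have $G_{18t}=\lambda_t[X\Delta(r^t),0]$ and $\|G_k\|\le\lambda_t\|X\|$. If $k<18T$, then $G_kg_k=\lambda_tw(\nu_k,r^t)$.

(ii) For $0\le l<k$, with an empty product read as $I$,

$$\|Q_{l+1}\cdots Q_{k-1}\|\le\lambda_t/\mu_{t(l)+2}.$$

**Proof.**

(i) Consider one instruction $q=q_t$, $t<T$, and omit the subscript $q$. Its first nine generators are orthonormal, and so are its last nine. By (8), the products of the corresponding projectors are

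$$I-\begin{bmatrix}\Sigma\\\Gamma\end{bmatrix}[\Sigma,\Gamma]=\begin{bmatrix}\Gamma^2&-\Sigma\Gamma\\-\Sigma\Gamma&\Sigma^2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I&0\\0&0\end{bmatrix}. \tag{17}$$

Thus, if $G_{18t}=\lambda_t[X\Delta(r^t),0]$, then

$$G_{18t+9}=\lambda_tX\Delta(r^t)\,[\Gamma^2,-\Sigma\Gamma],\qquad G_{18t+18}=\lambda_t[X\Delta(r^t)\Gamma^2,0].$$

By (7),

$$\lambda_t\Delta(r^t)\Gamma_{q_t}^2=\lambda_{t+1}\Delta(r^{t+1}). \tag{18}$$

The first assertion follows by induction. The norm bound follows from $\|\Delta(r^t)\|\le1$ and $\|Q_l\|\le1$. By orthogonality, $G_kg_k$ equals $G_{18t}g_k$ in the first group and $G_{18t+9}g_k$ in the second. By (9), both expressions equal $\lambda_tw(\nu_k,r^t)$.

(ii) Put $t'=t(l)$. If $t\le t'+2$, the right-hand side is at least 1, and the assertion is immediate. Otherwise, the product contains the consecutive factors $Y_{t'+1}\cdots Y_{t-1}$, where, by (17),

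$$Y_i:=Q_{18i}\cdots Q_{18i+17}=\begin{bmatrix}\Gamma_{q_i}^2&0\\-\Sigma_{q_i}\Gamma_{q_i}&0\end{bmatrix}.$$

Since the second block column of $Y_{t'+1}$ is zero,

$$Y_{t'+1}\cdots Y_{t-1}=Y_{t'+1}\operatorname{diag}\big(\Gamma_{q_{t'+2}}^2\cdots\Gamma_{q_{t-1}}^2,\ 0\big).$$

By (18), the product of diagonal matrices here is $[\lambda_{t'+2}\Delta(r^{t'+2})]^{-1}\lambda_t\Delta(r^t)$. Every diagonal entry of every $\Gamma_q^2$ is at least $25/169$. So, (18) also shows that the diagonal entries of $\lambda_{t'+2}\Delta(r^{t'+2})$ are at least $\mu_{t'+2}$. All remaining factors have norm at most 1, and the bound follows. □

We can now state the simulation theorem. Its assumptions on $F$ are satisfied by $F(z)=z$.

**Theorem 4.1.** Given a counter machine, let $C$, $X$, $B$, and $\eta$ be as in Section 3. Suppose that $F$ is continuously differentiable and that, with $M=F'(0)$,

$$F(0)=0,\qquad\|M-I\|\le\eta,\qquad\|F'(z)-M\|\le\|z\|\ \ \text{for }\|z\|\le1. \tag{19}$$

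Let $N$ be an input with halting time $T\le\infty$. Let $0<\epsilon\le\eta/(20000B^2)$ and $\lambda=\epsilon\rho^N$. Suppose that $(x^0,D_0)$ belongs to the nonempty open set

$$\mathscr U_N=\big\{(x,D)\mid x\in\Omega_{(1,0,1)},\ \|x\|<\lambda^2,\ \|D-M-G_0\|<\lambda^2\big\}. \tag{20}$$

Then, the Han–Sun method, with arbitrary choices $P_k\in\mathscr P(x^k)$, and the Josephy method are well defined. For each of them:

(i) $x^k\in\Omega_{\nu_k}$ for all $k\le18T$, and $I(x^{k+1})\ne I(x^k)$ for all $k<18T$;

(ii) if $T<\infty$, the method terminates at $x^*=0$ after exactly $18T+1$ iterations;

(iii) if $T=\infty$, the method never terminates, and $x^k\to0$ Q-superlinearly.

**Proof.** Denote $E_k=D_k-M$. The choice of $\epsilon$ gives

$$\lambda\le B\lambda\le\eta,\qquad2B\lambda\le1/10.$$

We prove by induction that, for $k\le18T$ and $t=t(k)$,

$$x^k\in\Omega_{\nu_k},\qquad\|x^k\|\le\lambda_t^2,\qquad\|E_k-G_k\|\le\eta\lambda_t. \tag{21}$$

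For $k=0$, this follows from (20).

Whenever (21) holds, Lemma 4.1(i) gives

$$\|E_k\|\le B\lambda_t,\qquad\|D_k-I\|\le2\eta\le1/2. \tag{22}$$

Moreover, $x^k\ne0$, and (19) gives

$$\|H(x^k)-x^k\|=\|F(z^k)-z^k\|\le(\eta+\lambda^2)\|z^k\|<\|x^k\|.$$

Hence, the method has not terminated at $x^k$, and $x^{k+1}$ is defined by Lemma 2.1.

Assume now that (21) holds up to an index $k<18T$. By Lemma 2.2, $z^k=\tau g_k$ with $0<\tau\le\lambda_t^2$. Write $w=w(\nu_k,r^t)$, and note that $\|w\|\le\|X\|$. Since $b^k=E_kz^k+Mz^k-F(z^k)$, we obtain from Lemma 4.1(i), (19), and (21) that

$$\|b^k-\tau\lambda_tw\|\le\eta\lambda_t\tau+\tau^2\le2\eta\lambda_t\tau,\qquad\|b^k\|\le B\lambda_t\tau.$$

By (5) and (22),

$$\|x^{k+1}/(\tau\lambda_t)-w\|\le2\eta+4B\eta\le5B\eta.$$

So, (15) gives $x^{k+1}\in\Omega_{\nu_{k+1}}$. From (5), we also get

$$\|z^{k+1}\|\le\|x^{k+1}\|\le2B\lambda_t\tau\le\tau/10\le\lambda_{t+1}^2. \tag{23}$$

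This verifies the first two parts of (21) for $k+1$, and it shows that $\delta^k\ne0$.

To verify the third part, write (4) as

$$E_{k+1}=E_k\Big(I-\frac{\delta^k(\delta^k)^T}{\|\delta^k\|^2}\Big)+\frac{(y^k-M\delta^k)(\delta^k)^T}{\|\delta^k\|^2}.$$

By (19) and (23), the last term has norm at most $\tau\le\lambda_t^2$. The vector $-\delta^k/\tau=g_k-z^{k+1}/\tau$ is within $2B\lambda_t$ of $g_k$. Hence, the sine of the angle between the lines through $\delta^k$ and $g_k$ is at most $2B\lambda_t$. This sine equals the norm of the difference of the orthogonal projectors onto the two lines. Therefore,

$$\|E_{k+1}-E_kQ_k\|\le(2B^2+1)\lambda_t^2. \tag{24}$$

The corresponding estimate holds at all earlier indices. Put

$$\Xi_0=E_1-G_0Q_0,\qquad\Xi_l=E_{l+1}-E_lQ_l,\quad1\le l\le k.$$

By (20), (24), and $B\ge2$, we have $\|\Xi_l\|\le3B^2\lambda_{t(l)}^2$ for $0\le l\le k$. By (16),

$$E_{k+1}-G_{k+1}=\sum_{l=0}^k\Xi_lQ_{l+1}\cdots Q_k.$$

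Each value of $t(l)$ occurs at most 18 times. So, Lemma 4.1(ii) yields

$$\begin{aligned}
\frac{\|E_{k+1}-G_{k+1}\|}{\lambda_{t(k+1)}}&\le54B^2\sum_{i=0}^\infty\frac{\lambda_i^2}{\mu_{i+2}}\\
&=54B^2\epsilon\Big(\frac{169}{25}\Big)^2\sum_{i=0}^\infty\Big(\frac{117}{125}\Big)^{2i}\\
&=54\Big(\frac{845}{44}\Big)^2B^2\epsilon\ \le\ 20000B^2\epsilon\ \le\ \eta.
\end{aligned}$$

This completes the induction.

By Lemma 2.2, for $k<18T$ the points $z^k$ and $z^{k+1}$ lie in the relative interiors of different faces of $C$. Their active sets therefore differ, which proves (i).

If $T<\infty$, then $x^{18T}\in\Omega_*$. Thus, $z^{18T}=0$ and $b^{18T}=0$, and (5) gives $x^{18T+1}=0$. No earlier iterate is a zero of $H$, so (ii) holds.

If $T=\infty$, no iterate is a zero of $H$, and (23) gives $\|x^{k+1}\|/\|x^k\|\le2B\lambda_{t(k)}\to0$. This proves (iii). □

**Remark 4.1.** Under (19), every matrix $MP+I-P$ with $P\in\mathscr P(0)$ is within $1/4$ of the identity. So, the nonsingularity hypothesis of Ref. 1 holds. If $F(z)=z$, then $H(x)=x$, and the Newton method of Ref. 1 terminates in one step from every point.

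## 5. Computability Aspects

In this section, $F(z)=z$, and $C\subset\Re^{18}$ is the fixed rational cone obtained from the machine of Lemma 2.3. For rational $\alpha\in(0,1/72]$, let $\mathscr Q_\alpha$ be the cube of pairs $(x^0,D_0)$ such that all entries of $x^0$ and $D_0-I$ lie in $[-\alpha,\alpha]$.

Both methods are well defined on all of $\mathscr Q_\alpha$. Indeed, $\|D_0-I\|\le18\alpha\le1/4$, and (4) multiplies $D_k-I$ by an orthogonal projector. Lemma 2.1 then gives $\|x^{k+1}\|\le\|z^k\|/2$. Hence, $\delta^k\ne0$ unless $z^k=0$, in which case $x^{k+1}=0$.

Given $\alpha$, fix a rational $\epsilon$ as in Theorem 4.1 with $B\epsilon\le\alpha$. Then, $\mathscr U_N\subseteq\mathscr Q_\alpha$ for every $N$.

**Theorem 5.1.** Let $F$, $C$, and $\alpha$ be as above. Consider the Josephy method, or the Han–Sun method with any rule for choosing $P_k$. For rational $(x^0,D_0)\in\mathscr Q_\alpha$:

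(i) it is undecidable whether the method terminates;

(ii) it is undecidable whether the active set $I(x^k)$ is eventually constant;

(iii) no computable function of $(x^0,D_0)$, defined for all such data, bounds the number of iterations of every terminating run.

**Proof.** Fix a rational $\bar x\in\Omega_{(1,0,1)}$ with $\|\bar x\|<1$. Given $N$, put $\lambda=\epsilon\rho^N$ and

$$x^0=\lambda^2\bar x,\qquad D_0=I+\lambda[X\Delta(\rho^N,1),0].$$

This rational pair is computable from $N$ and belongs to $\mathscr U_N$. By Theorem 4.1, each of the properties in (i) and (ii) holds if and only if the machine halts on $N$. A bound as in (iii) would give a computable bound on $T$ whenever $T<\infty$, and so it would decide halting. All three assertions now follow from Lemma 2.3. □

Because the sets $\mathscr U_N$ are open, the obstruction persists for random initial data. Recall that a real number is *computable* if an algorithm can approximate it to any prescribed accuracy.

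**Theorem 5.2.** Let $F$, $C$, and $\alpha$ be as above, and fix a rational description $Az\le0$ of $C$. Consider the Josephy method, or the Han–Sun method with the lexicographically first admissible set $K$ at each iteration. Let $(x^0,D_0)$ be uniformly distributed in $\mathscr Q_\alpha$. Let $\omega_k$ be the probability of termination within $k$ iterations, and let $\omega=\lim_k\omega_k$. Then:

(i) there is no computable sequence of rationals $e_k\to0$ such that $\omega-\omega_k\le e_k$ for all $k$;

(ii) the termination probability $\omega$ is not computable.

**Proof.** The initial data that lead to termination within $k$ iterations form a bounded semialgebraic set. By Tarski's quantifier elimination (Ref. 14), a rational description of this set can be computed from $k$. One can also decide whether a rational box is contained in the set, and whether it meets the set. A bounded semialgebraic set is Jordan measurable, so inner and outer grid approximations compute $\omega_k$ to any accuracy, uniformly in $k$.

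(i) Suppose that such a sequence exists. Given $N$, search for a rational box of positive volume inside the open semialgebraic set $\mathscr U_N$. Let $v>0$ be the probability of this box, and find $k$ with $e_k<v$.

If the machine halts on $N$ and $18T+1>k$, then Theorem 4.1 shows that every run from the box terminates after iteration $k$. This gives $\omega-\omega_k\ge v>e_k$, a contradiction. Hence, the machine halts on $N$ if and only if it does so within $k$ instructions. This contradicts Lemma 2.3.

(ii) If $\omega$ were computable, we could compute rationals $e_k$ with

$$\omega-\omega_k\le e_k\le\omega-\omega_k+2^{-k},$$

contrary to (i). □

Thus, for general polyhedral sets, Corollary 3.1 of Ref. 1 has no quasi-Newton counterpart with a computable iteration bound, even when attention is restricted to runs that terminate. The results concern exact termination and the active sets; approximate solutions are still obtained at a superlinear rate. The construction uses a cone with many extreme rays. It does not settle the case $C=\Re^n_+$, and we do not claim that the dimension 18 is minimal.

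## References

1. HAN, J., and SUN, D., *Newton and Quasi-Newton Methods for Normal Maps with Polyhedral Sets*, Journal of Optimization Theory and Applications, Vol. 94, pp. 659–676, 1997.
2. BROYDEN, C. G., *A Class of Methods for Solving Nonlinear Simultaneous Equations*, Mathematics of Computation, Vol. 19, pp. 577–593, 1965.
3. GAY, D. M., *Some Convergence Properties of Broyden's Method*, SIAM Journal on Numerical Analysis, Vol. 16, pp. 623–630, 1979.
4. MANNEL, F., *On the Order of Convergence of Broyden's Method*, Calcolo, Vol. 58, 2021.
5. JOSEPHY, N. H., *Quasi-Newton Methods for Generalized Equations*, Technical Summary Report 1966, Mathematics Research Center, University of Wisconsin, Madison, Wisconsin, 1979.
6. ARAGÓN ARTACHO, F. J., BELYAKOV, A., DONTCHEV, A. L., and LÓPEZ, M., *Local Convergence of Quasi-Newton Methods under Metric Regularity*, Computational Optimization and Applications, Vol. 58, pp. 225–247, 2014.
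7. ADLY, S., and NGAI, H. V., *Quasi-Newton Methods for Solving Nonsmooth Equations: Generalized Dennis–Moré Theorem and Broyden's Update*, Journal of Convex Analysis, Vol. 25, pp. 1075–1104, 2018.
8. LIN, D., YE, H., and ZHANG, Z., *Explicit Superlinear Convergence Rates of Broyden's Methods in Nonlinear Equations*, arXiv:2109.01974, 2021.
9. LIU, B., LI, C., and WEN, Z., *The Minimum Q-Order of BFGS with Exact Line Search Is One*, arXiv:2609.00596, 2026.
10. BLONDEL, V. D., BOURNEZ, O., KOIRAN, P., PAPADIMITRIOU, C. H., and TSITSIKLIS, J. N., *Deciding Stability and Mortality of Piecewise Affine Dynamical Systems*, Theoretical Computer Science, Vol. 255, pp. 687–696, 2001.
11. ANDRADE, G. P., FRONGILLO, R., and PILIOURAS, G., *No-Regret Learning in Games Is Turing Complete*, arXiv:2202.11871, 2022.
12. MINSKY, M. L., *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, New Jersey, 1967.
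13. ÇELİK, G. S., SADEK, M., and SOYDAN, G., *Rational Points in Geometric Progression on the Unit Circle*, Publicationes Mathematicae Debrecen, Vol. 98, 2021.
14. TARSKI, A., *A Decision Method for Elementary Algebra and Geometry*, 2nd Edition, University of California Press, Berkeley, California, 1951.
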